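# Convexity of Perturbed Solution Sets and the Condition Number of Linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vectors whose Frobenius norm backward error is at most $\varepsilon$ form the solution set of an uncertain least squares problem. This paper asks when that set is convex. For matrices of full column rank and $\varepsilon$ below the smallest singular value, the set is shown to be convex exactly up to a threshold. Relative to the matrix, the threshold is the reciprocal of the condition number within a factor of $\sqrt2$, and this factor is the best possible. Here the condition number measures solution errors against $(\|x_0\|^2+\|r_0\|^2/\|A\|_2^2)^{1/2}$, where $x_0$ is the solution and $r_0$ the residual. The result gives the condition number a geometric meaning that the distance to rank deficiency does not provide. The proof finds a second order cone representation of the convex hull for inconsistent problems. An asymptotic formula is obtained for the threshold, and its infimum over right sides is evaluated exactly. In the spectral norm, by contrast, the solution set of an inconsistent problem with at least two unknowns is nonconvex for every $\varepsilon>0$ at which it omits the origin.

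**Keywords:** backward errors, condition numbers, convex hull, linear least squares, radius of convexity.

**MSC:** primary 65F20; secondary 65F35, 52A20.

## 1 Introduction

**Solution Sets** Oettli and Prager [13] determined which vectors solve some system of linear equations near a given one. For the least squares problem $\min_u\|b-Au\|$ the corresponding object is

$$S_\varepsilon=\{x:\mu(x)\le\varepsilon\},$$

where $\mu(x)$ is the smallest $\|\delta A\|_F$ for which $x$ solves the problem with matrix $A+\delta A$. Throughout, $A$ is a real $m\times n$ matrix of full column rank with singular values $\sigma_1\ge\dots\ge\sigma_n$, and $b\ne0$. The solution is $x_0$, the residual is $r_0=b-Ax_0$, and $\kappa_2=\sigma_1/\sigma_n$. Vector norms are Euclidean.

Grcar [10] showed that $\mu(x)$ asymptotically equals an ellipsoidal norm of $x-x_0$, and from this norm he evaluated the absolute condition number,

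$$\chi=\frac{(\|r_0\|^2+\sigma_n^2\|x_0\|^2)^{1/2}}{\sigma_n^2}. \tag{1}$$

Thus $S_\varepsilon$ begins as an ellipsoid whose longest semiaxis is $\varepsilon\chi$. This paper asks how long the set remains convex as $\varepsilon$ grows. In other words, when is an average of acceptable solutions again acceptable?

**A Condition Number Theorem** The set $S_\varepsilon$ is compact for $\varepsilon<\sigma_n$ and contains a line for $\varepsilon\ge\sigma_n$. Define the *radius of convexity* by

$$\varepsilon_c=\inf\{\varepsilon>0: S_\varepsilon\text{ is unbounded or nonconvex}\}\le\sigma_n .$$

For $0<\varepsilon<\sigma_n$ it is proved that $S_\varepsilon$ is convex if and only if $\varepsilon\le\varepsilon_c$. Let

$$\xi=\left(\|x_0\|^2+\frac{\|r_0\|^2}{\|A\|_2^2}\right)^{1/2},\qquad \hat\chi=\frac{\|A\|_2}{\xi}\,\chi . \tag{2}$$

Then $\hat\chi$ is the condition number with errors measured relative to $\xi$. When $x_0\ne0$, this scale lies between $\|x_0\|$ and $\|x_0\|\sec\theta$, where $\theta$ is the angle between $b$ and the column space of $A$. The main result is

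$$\frac{1}{\sqrt2\,\hat\chi}\;\le\;\frac{\varepsilon_c}{\|A\|_2}\;\le\;\frac1{\hat\chi}. \tag{3}$$

No higher order terms are omitted, and neither constant can be improved.

Equation (3) responds to Grcar's tenth open question [10, sec. 7.3]. For linear equations, the reciprocal condition number is the relative distance to a singular matrix, a pattern that Demmel [3] found in many problems. Grcar observed that the reciprocal for least squares can be arbitrarily smaller than the relative distance to rank deficiency, and he asked whether the two can be reconciled. They can be, if the condition number is read as measuring when the solution set ceases to be a bounded convex set. For linear equations boundedness fails first. For least squares convexity may fail long before.

**Further Results** The convex hull of $S_\varepsilon$ is determined for $\varepsilon<\sigma_n$. A closed formula gives $\varepsilon_c$ with relative error $O(\kappa_2^2/\hat\chi^2)$. For $m>n$,

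$$\inf_{b\ne0}\frac{\varepsilon_c}{\|A\|_2}=\frac{2}{\kappa_2\left(\sqrt{\kappa_2^2+3}+\sqrt{\kappa_2^2-1}\right)}, \tag{4}$$

which is asymptotic to $\kappa_2^{-2}$. The choice of norm is essential. With the spectral norm, the radius of convexity is zero whenever $n\ge2$, $r_0\ne0$ and $x_0\ne0$.

**Plan of This Paper** Section 2 fixes notation and treats consistent problems. Section 3 finds the convex hull and a criterion for convexity. Section 4 evaluates the radius, and Section 5 treats the spectral norm. Section 6 has applications, and Section 7 has a summary and open questions. Sections 3 and 4 each begin with the pertinent literature.

## 2 Background

The starting point is the theorem of Waldén, Karlson, and Sun [17, thm. 2.2]. For $x\ne0$ and $r=b-Ax$,

$$\mu(x)^2=\frac{\|r\|^2}{\|x\|^2}+\min\{0,\lambda\},\qquad \lambda=\lambda_{\min}\!\left(AA^T-\frac{rr^T}{\|x\|^2}\right). \tag{5}$$

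The zero vector is a solution exactly when $(A+\delta A)^Tb=0$. Hence $\mu(0)=\|A^Tb\|/\|b\|$, and the value is the same in the spectral norm.

Coordinates in $\mathbb R^n$ are taken along the right singular vectors $v_1,\dots,v_n$ of $A$. Thus

$$H=A^TA=\operatorname{diag}(h_1,\dots,h_n),\qquad h_i=\sigma_i^2 .$$

Put $\rho=\|r_0\|$ and $\varepsilon_*=\xi/\chi=\|A\|_2/\hat\chi$. Equations (1) and (2) show that $\varepsilon_*\le\sigma_n$, with equality exactly when $\rho=0$ or $\kappa_2=1$.

**Lemma 2.1 (Consistent Problems)** *If $\rho=0$ and $0<\varepsilon<\sigma_n$, then $S_\varepsilon$ is the ellipsoid $\{x:\|b-Ax\|\le\varepsilon\|x\|\}$. Consequently $\varepsilon_c=\sigma_n=\varepsilon_*$.*

*Proof.* Neither set contains $0$, because $\mu(0)\ge\sigma_n$ and $b\ne 0$. Let $x\ne0$. By (5), $\mu(x)\le\|r\|/\|x\|$, with equality unless $\lambda<0$. If $\lambda<0$, then a unit eigenvector $y$ for $\lambda$ lies in the column space of $A$, because $r$ does. In that case

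$$\mu(x)^2=\|A^Ty\|^2+\frac{\|r\|^2-(y^Tr)^2}{\|x\|^2}\ge\sigma_n^2 .$$

So the two sets agree. The second is an ellipsoid because $H-\varepsilon^2I$ is positive definite. ∎

## 3 Solution Sets for Least Squares

### 3.1 Literature on Solution Sets

1. For linear equations, the backward errors of Oettli and Prager [13] and of Rigal and Gaches [16] describe the solution sets explicitly. The latter formula gives the ellipsoid of Lemma 2.1.

2. For least squares, Karlson and Waldén [12] introduced an estimate of $\mu$ that Grcar [10] proved asymptotically exact. Gratton, Jiránek, and Titley-Peloquin [9] showed that it is always within a factor of $\sqrt2$, and they gave a scalar equation for $\mu$ itself. Hallman [11] recently found a variational formula for $\mu$. Lemma 3.1 below is a variant of these known scalar reductions of (5).

3. Epperly, Meier, and Nakatsukasa [5, thm. 2.8] characterized backward stable solutions, up to constants, by the components of their errors along singular vectors. Descriptions up to constants cannot decide convexity. Indeed, the spectral and Frobenius backward errors agree within $\sqrt2$ [17], yet Section 5 shows that their sublevel sets behave quite differently.

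4. Two devices in Section 3.3 are borrowed from quadratic optimization. One replaces squares by upper bounds for them, as in Ben-Tal and den Hertog [1]. The other describes a convex hull by combining constraints, as in Yıldıran [18].

These works do not address the convexity of $S_\varepsilon$ for inconsistent problems.

### 3.2 Description by Two Inequalities

For the rest of Section 3, suppose $\rho>0$ and $0<\varepsilon<\sigma_n$. Put

$$w_i=h_i(h_i-\varepsilon^2),\qquad\text{so that}\quad w_1\ge\dots\ge w_n>0 .$$

With $d\in\mathbb R^n$ and $\zeta\ge0$ associate

$$x=x_0+d,\qquad e_i=\frac{d_i}{1+h_i\zeta},\qquad t_i=\frac{d_i^2}{1+h_i\zeta}=(1+h_i\zeta)\,e_i^2 .$$

The pair $(e,\zeta)$ determines $(d,\zeta)$, so either may serve as coordinates. Define

$$P(d,\zeta)=\sum_i w_it_i-\varepsilon^2\rho^2 \tag{6}$$

and

$$Q(d,\zeta)=\zeta\Big(\rho^2+\sum_i h_it_i\Big)-\|x\|^2. \tag{7a}$$

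Since $\|d\|^2=\sum_i(1+h_i\zeta)t_i$, a second form of $Q$ is

$$Q=\rho^2\zeta-\sum_i t_i-2x_0^Td-\|x_0\|^2. \tag{7b}$$

Substituting $d=e+\zeta He$ and $\|b\|^2=\rho^2+\|Ax_0\|^2$ gives a third,

$$Q=\zeta\big(\|b\|^2-\|A(x_0+e)\|^2\big)-\|x_0+e\|^2. \tag{7c}$$

For fixed $d$, the function $P$ is nonincreasing in $\zeta$. By (7b), $Q$ increases strictly from $-\|x\|^2$ to $\infty$. Let $\zeta(x)\ge0$ be its root.

**Lemma 3.1 (Membership)** *With the $t_i$ evaluated at $\zeta=\zeta(x)$,*

$$\mu(x)^2=\frac{\sum_i h_i^2t_i}{\rho^2+\sum_i h_it_i}. \tag{8}$$

*Therefore:*

1. *$x\in S_\varepsilon$ if and only if $P\le0$ and $Q\le0$ for some $\zeta\ge0$.*
2. *$x\notin S_\varepsilon$ if and only if $P>0$ and $Q\ge0$ for some $\zeta\ge0$.*

*In either case one may take $\zeta=\zeta(x)$.*

*Proof.* If $x=0$, then $\zeta(x)=0$ and (8) is the formula for $\mu(0)^2$. Otherwise $\zeta=\zeta(x)>0$. Because $r=r_0-Ad$ and $A^Tr_0=0$,

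$$r^T(AA^T+\zeta^{-1}I)^{-1}r=\zeta\Big(\rho^2+\sum_ih_it_i\Big)=\|x\|^2 .$$

Thus $AA^T+\zeta^{-1}I-rr^T/\|x\|^2$ is positive semidefinite and singular, so $\lambda=-1/\zeta$ in (5). Since $\|r\|^2=\rho^2+\sum_i h_i(1+h_i\zeta)t_i$, equation (5) becomes $\mu(x)^2=\zeta\sum_i h_i^2t_i/\|x\|^2$, which is (8).

Equation (8) says that $x\in S_\varepsilon$ exactly when $P(d,\zeta(x))\le0$. The two statements follow from the monotonicity of $P$ and $Q$. ∎

### 3.3 The Convex Hull

Each $t_i$ is a square divided by a positive affine function, so it is jointly convex in $(d,\zeta)$. Hence $P$ is convex, while $Q$ is concave by (7b). The combination

$$G=P+w_nQ=\sum_i(w_i-w_n)t_i+w_n\big(\rho^2\zeta-2x_0^Td-\|x_0\|^2\big)-\varepsilon^2\rho^2$$

is convex. Replacing $Q$ by $G$ in Lemma 3.1 produces exactly the convex hull.

**Theorem 3.2 (Convex Hull)** *Suppose $\rho>0$ and $0<\varepsilon<\sigma_n$. The following are equivalent.*

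1. *$x_0+d\in\operatorname{conv}S_\varepsilon$.*
2. *$P(d,\zeta)\le0$ and $G(d,\zeta)\le0$ for some $\zeta\ge0$.*
3. *There are $\zeta\ge0$ and $s\in\mathbb R^n$ that satisfy the second order cone system*

$$d_i^2\le(1+h_i\zeta)s_i\quad(1\le i\le n),\qquad \sum_i w_is_i\le\varepsilon^2\rho^2,\qquad \rho^2\zeta\le\|x_0\|^2+2x_0^Td+\sum_i s_i . \tag{9}$$

*Proof.* (Part 1.) The points that satisfy condition 2 form a projection of a convex set, and they include $S_\varepsilon$ by Lemma 3.1. So 1 implies 2.

(Part 2.) Given condition 2, take $s_i=t_i$ for $i<n$ and $s_n=t_n-P/w_n$. The cone constraints hold, the middle constraint is an equality, and the last reads $Q+P/w_n\le0$. So 2 implies 3.

(Part 3.) Let $T$ be the closed convex set of all $(d,s,\zeta)$ with $\zeta\geq 0$ that satisfy (9). On $T$ the $s_i$ are bounded, so $\|d\|$ is at most a constant times $\sqrt{1+\zeta}$. The last constraint then bounds $\zeta$. Thus $T$ is compact and is the convex hull of its extreme points. It suffices to show that $x_0+d\in S_\varepsilon$ at each of them.

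If $\zeta=0$, then $P\le0$ and $Q=-\|x\|^2\le0$. If $s_i=t_i$ for all $i$, then again $P\le0$ and $Q\le0$. Lemma 3.1 applies in both cases.

Otherwise $\zeta>0$ and $s_j>t_j$ for some $j$. Change $(\zeta,d_j,s_j)$ by an arbitrary increment $(\alpha,\beta,\gamma)$, and for each $i\ne j$ multiply $d_i$ and $s_i$ by

$$1+\frac{\alpha h_i}{1+h_i\zeta}.$$

These displacements form a linear space of dimension three. For $i\ne j$, they multiply $d_i$, $s_i$ and $1+h_i\zeta$ by the same factor. Hence all sufficiently small displacements preserve the $n$ cone constraints and $\zeta\ge0$. Only two linear constraints remain, so some nonzero displacement leaves both of their slacks unchanged. Small multiples of it, of either sign, stay in $T$. The point is therefore not extreme. ∎

### 3.4 Criterion for Convexity

Since $\partial t_i/\partial\zeta=-h_ie_i^2$ for fixed $d$,

$$R:=-\frac{\partial G}{\partial\zeta}=\sum_i h_i(w_i-w_n)e_i^2-w_n\rho^2 . \tag{10}$$

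Notice that $R$ depends on $(d,\zeta)$ only through $e$. Call $(d,\zeta)$ a *witness* for $\varepsilon$ if

$$\zeta\ge0,\qquad P\le0,\qquad Q\ge0,\qquad R>0 .$$

**Theorem 3.3 (Convexity Criterion)** *Suppose $\rho>0$ and $0<\varepsilon<\sigma_n$. Then $S_\varepsilon$ is nonconvex if and only if there is a witness. In that case there is a witness with $P<0$.*

*Proof.* (Part 1.) Start at a witness and vary $\zeta$ with $e$ fixed. Then $R$ is constant, and $P$ and $Q$ are affine in $\zeta$. Both have positive slope. For $P$, the reason is that $R>0$ forces $e\ne0$. For $Q$, use (7c): if $x_0+e\ne0$ then $Q\ge0$ forces a positive slope, and if $x_0+e=0$ the slope is $\|b\|^2$.

(Part 2.) Suppose $x=x_0+d$ lies in $\operatorname{conv}S_\varepsilon$ but not in $S_\varepsilon$. Then $P(d,\zeta(x))>0$, and Theorem 3.2 gives a $\zeta_2$ with $P(d,\zeta_2)\le0$ and $G(d,\zeta_2)\le0$. So there is a $\zeta_1$ with $\zeta(x)<\zeta_1\le\zeta_2$ and $P(d,\zeta_1)=0$. At this point $Q>0$, and therefore

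$$G(d,\zeta_1)>0\ge G(d,\zeta_2).$$

It follows that $\zeta_1<\zeta_2$ and, by convexity, that $\partial G/\partial\zeta<0$ at $\zeta_1$. Thus $(d,\zeta_1)$ is a witness with $Q>0$ and $\zeta_1>0$. By Part 1, a small decrease of $\zeta$ with $e$ fixed gives a witness with $P<0$.

(Part 3.) Conversely, suppose there is a witness. Increase $\zeta$ with $e$ fixed until $P=0$. By Part 1 the result is a witness. Next decrease $\zeta$ while holding fixed the $t_i$ and the signs of the $d_i$. Then $P$ remains zero. Each $e_i^2=t_i/(1+h_i\zeta)$ does not decrease, so $R$ remains positive. The function $Q$ varies continuously and is nonpositive at $\zeta=0$. Hence there is a witness $(d,\zeta)$ with $P=Q=0$.

At this witness $P=G=0$, and for fixed $d$ both functions have negative derivative in $\zeta$. So both are negative at $(d,\zeta')$ for some $\zeta'>\zeta$. By Theorem 3.2 and continuity, $x_0+d$ is an interior point of $\operatorname{conv}S_\varepsilon$.

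On the other hand, increasing $\zeta$ with $e$ fixed makes both $P$ and $Q$ positive. By Lemma 3.1 this gives points outside $S_\varepsilon$ that are arbitrarily near $x_0+d$. Therefore $S_\varepsilon\ne\operatorname{conv}S_\varepsilon$. ∎

**Corollary 3.4 (Single Threshold)** *For $0<\varepsilon<\sigma_n$, whether or not $\rho=0$, the set $S_\varepsilon$ is convex if and only if $\varepsilon\le\varepsilon_c$.*

*Proof.* Lemma 2.1 covers $\rho=0$. For $\rho>0$, fix a witness and increase $\varepsilon$. Then $Q$ is unchanged and $P$ decreases. The quantity $R$ is affine in $\varepsilon^2$ with slope

$$h_n\rho^2-\sum_ih_i(h_i-h_n)e_i^2\;\ge\;h_n\rho^2-\sum_iw_it_i\;\ge\;(h_n-\varepsilon^2)\rho^2>0 .$$

So a witness for $\varepsilon$ serves for every larger value below $\sigma_n$. A witness with $P<0$ also serves for slightly smaller values. The values in $(0,\sigma_n)$ at which convexity fails therefore form the interval $(\varepsilon_c,\sigma_n)$, which may be empty. ∎

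## 4 Radius of Convexity for Least Squares

### 4.1 Literature on Condition Numbers and Convex Images

1. Golub and Wilkinson [7] found $\kappa_2^2$ in an error bound for least squares. The exact Frobenius norm condition number (1) was obtained by Geurts [6] and by Gratton [8]. Grcar [10] derived it from the optimal backward error.

2. Polyak [15] proved that a smooth map with surjective derivative carries small Euclidean balls to convex sets. His sufficient radius is at most $\nu/(2\ell)$, where $\nu$ is the smallest singular value of the derivative and $\ell$ is a Lipschitz constant for the derivative. This already implies $\varepsilon_c>0$. It gives no upper bound, and when applied directly it can underestimate $\varepsilon_c$ by a factor of order $\kappa_2$. See Section 6.1.

3. Dymarsky [4] sharpened Polyak's radius for quadratic maps, expressing it as a minimum over a sphere. The least squares solution is a rational function of $A$, so that result does not apply.

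### 4.2 Condition Number Theorem

Scaling $A$ and $b$ changes neither $\varepsilon_c/\|A\|_2$ nor $\hat\chi$. So when $\rho>0$, the proofs in Sections 4.2 and 4.3 may assume $\sigma_n=\rho=1$. With this normalization, put

$$a=\frac1{h_1},\qquad L=\frac{\varepsilon^2}{1-\varepsilon^2}.$$

Then

$$w_n=1-\varepsilon^2,\qquad \xi^2=\|x_0\|^2+a,\qquad \varepsilon_*^2=\frac{\|x_0\|^2+a}{\|x_0\|^2+1}. \tag{11}$$

**Lemma 4.1 (Size of a Witness)** *If $\sigma_n=\rho=1$ and $0<\varepsilon<1$, then every witness satisfies*

$$\sum_i h_i^2t_i\le L,\qquad \|x\|^2\le(1+L)\zeta,\qquad a+\zeta+\sum_it_i<L .$$

*Proof.* The first inequality follows from $P\le0$ and $w_i\ge(1-\varepsilon^2)h_i^2$. It implies $\sum_i h_it_i\le L$, so the second follows from $Q\ge0$ and (7a). For the third, note that $h_ie_i^2=t_i/(h_i^{-1}+\zeta)\le t_i/(a+\zeta)$. Hence $R>0$ and $P\le0$ give

$$w_n(a+\zeta)<\sum_i(w_i-w_n)t_i\le\varepsilon^2-w_n\sum_it_i .$$

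Divide by $w_n$. ∎

**Theorem 4.2 (Condition Number Theorem)** *If $A$ has full column rank and $b\ne0$, then*

$$\frac{\varepsilon_*}{\sqrt2}\le\varepsilon_c\le\varepsilon_* .$$

*Equivalently, equation (3) holds.*

*Proof.* By Lemma 2.1 and scaling, assume $\sigma_n=\rho=1$.

(Part 1, lower bound.) Suppose there is a witness for some $\varepsilon\le\varepsilon_*/\sqrt2$. Then $\varepsilon^2\le1/2$, so

$$c=\frac{1-L}{1+L}=1-2\varepsilon^2\ge0 .$$

Since $\|d\|^2=\sum_i t_i+\zeta\sum_i h_it_i$, Lemma 4.1 gives

$$c\|x\|^2+\|d\|^2\le(1-L)\zeta+\sum_it_i+L\zeta<L-a .$$

By the triangle and Cauchy–Schwarz inequalities,

$$c\|x_0\|^2\le c(\|x\|+\|d\|)^2\le(1+c)\big(c\|x\|^2+\|d\|^2\big).$$

Because $1+c=2(1-\varepsilon^2)\ge1$, these combine to

$$(1-2\varepsilon^2)\|x_0\|^2<2\varepsilon^2-2(1-\varepsilon^2)a\le2\varepsilon^2-a .$$

By (11) this says $\varepsilon_*^2<2\varepsilon^2$, a contradiction. Theorem 3.3 now gives the lower bound.

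(Part 2, upper bound.) There is nothing to prove if $\varepsilon_*=1$. Otherwise $a<1$. Take $\varepsilon=\varepsilon_*$, so that

$$\|x_0\|^2=\frac{\varepsilon^2-a}{1-\varepsilon^2}\qquad\text{and}\qquad\varepsilon^2\ge a .$$

Choose

$$t_1=\frac{\varepsilon^2}{w_1},\qquad \zeta=\|x_0\|^2+t_1,\qquad d=\pm\sqrt{t_1(1+h_1\zeta)}\;v_1,$$

with the sign that makes $x_0^Td\le0$. Then $P=0$, and $Q=-2x_0^Td\ge0$ by (7b). Finally,

$$\frac{(a+\zeta)R}{w_n}=L-a-\|x_0\|^2-2t_1=\frac{a\varepsilon^2}{1-\varepsilon^2}-\frac{2a\varepsilon^2}{h_1-\varepsilon^2}=\frac{a\varepsilon^2(h_1+\varepsilon^2-2)}{(1-\varepsilon^2)(h_1-\varepsilon^2)} .$$

This is positive because $h_1+\varepsilon^2\ge a^{-1}+a>2$. So $(d,\zeta)$ is a witness for $\varepsilon_*$. ∎

The theorem can be restated for the more usual relative condition number, $\mathcal C=\chi\|A\|_2/\|x_0\|$, which is taken to be $\infty$ when $x_0=0$. Equations (1) and (2) give

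$$\hat\chi^{-2}=(1-\kappa_2^{-2})\,\mathcal C^{-2}+\kappa_2^{-4}.$$

Since $\mathcal C\ge\kappa_2$, the right side lies between $\max\{\mathcal C^{-2},\kappa_2^{-4}\}$ and twice that value. This proves the following.

**Corollary 4.3 (Relative Form)** *Under the hypotheses of Theorem 4.2,*

$$\frac{1}{\sqrt2}\min\{\mathcal C,\kappa_2^2\}\;\le\;\frac{\|A\|_2}{\varepsilon_c}\;\le\;\sqrt2\,\min\{\mathcal C,\kappa_2^2\}.$$

### 4.3 Asymptotic Size of the Radius

The distance to rank deficiency fails to explain the condition number when $\hat\chi\gg\kappa_2$. In just that case the radius has an asymptotically exact formula.

**Theorem 4.4 (Asymptotic Radius)** *Suppose $A$ has full column rank and $b\ne0$, and let*

$$\Xi^2=\frac{\|r_0\|^2}{\sigma_1^2}+\sum_{i=1}^n\frac{(v_i^Tx_0)^2}{1+(\sigma_n/\sigma_i)^4}.$$

*Then*

$$\varepsilon_c=\frac{\Xi}{\chi}\left(1+O\!\left(\frac{\kappa_2^2}{\hat\chi^2}\right)\right),$$

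*where the implied constant is independent of $m$, $n$, $A$ and $b$.*

*Proof.* (Part 1, reduction.) Both $\Xi$ and $\varepsilon_c\chi$ lie in $[\xi/\sqrt2,\xi]$. It therefore suffices to treat $\kappa_2/\hat\chi=\varepsilon_*/\sigma_n$ below a small absolute constant. Then $\rho>0$, so normalize to $\sigma_n=\rho=1$. By (11), $\varepsilon_*^2\le\xi^2\le2\varepsilon_*^2$ once $\varepsilon_*^2\le 1/2$. Also $\chi^2=1+O(\xi^2)$. It is thus enough to prove

$$\varepsilon_c^2=\Xi^2+O(\xi^4)$$

for small $\xi$. Minimizing one coordinate at a time shows that

$$\Xi^2=a+\min_f\big(\|x_0+f\|^2+\|Hf\|^2\big), \tag{12}$$

with minimizer $f=-(I+H^2)^{-1}x_0$. Write $M=e^TH^3e$, so that

$$\sum_ih_i^2t_i=\|He\|^2+\zeta M. \tag{13}$$

(Part 2, lower bound.) Let $\varepsilon_c<\varepsilon\le2\xi$, so $L=O(\xi^2)$. Take a witness and put $f=(I-aH)e$. Then $d-f=(a+\zeta)He$, whose norm is at most $L^{3/2}$ by Lemma 4.1 and (13). The same lemma gives

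$$\|x_0+f\|^2\le\big(\|x\|+L^{3/2}\big)^2\le\zeta+O(L^2).$$

Since $0\le1-ah_i\le1$, one has $\|Hf\|^2\le\|He\|^2-aM$. Hence $\|Hf\|^2+(a+\zeta)M\le L$ by (13). The inequality $R>0$ implies $M>1-\varepsilon^2$, so

$$\|Hf\|^2+a+\zeta\le L+\varepsilon^2L .$$

Equation (12) now gives $\Xi^2\le L+O(L^2)=\varepsilon^2+O(\xi^4)$. Let $\varepsilon$ decrease to $\varepsilon_c$.

(Part 3, upper bound.) Let $f$ be the minimizer in (12). Define $e$ by $e_1=a^{3/2}$ and $e_i=f_i$ for $i>1$. Using $a\le\xi^2$ and $\|x_0\|\le\xi$,

$$\|He\|^2\le a+\|Hf\|^2\le\xi^2,\qquad M\le1+\xi^2,\qquad\|e-f\|\le2\xi^3 .$$

The coefficient of $\zeta$ in (7c) is $1-e^THe-2x_0^THe\ge1-3\xi^2$. So $Q\ge0$ for

$$\zeta=\frac{\|x_0+e\|^2}{1-3\xi^2}=\|x_0+f\|^2+O(\xi^4).$$

By (12) and (13), $\sum_i h_i^2t_i\le\Xi^2+C_0\xi^4$ for an absolute constant $C_0>0$. Set $\varepsilon^2=\Xi^2+C_0\xi^4$, which is less than $1$ for small $\xi$. Then $P\le0$ because $w_i\le h_i^2$. Keeping only the first term of the sum in (10), and using $\varepsilon^2\ge a$,

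$$R\ge h_1(w_1-w_n)a^3-w_n=\varepsilon^2(1-a)-a^2w_n\ge a(1-2a)>0 .$$

This is a witness, so $\varepsilon_c^2\le\Xi^2+C_0\xi^4$. ∎

**Corollary 4.5 (Best Constants)** *Neither constant in Theorem 4.2 can be improved.*

*Proof.* Consistent problems attain the upper bound. For the lower bound, use Grcar's example [10, ex. 6.1],

$$A=\begin{bmatrix}1&0\\0&\alpha\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\\beta\\1\end{bmatrix},\qquad0<\alpha,\beta<1. \tag{14}$$

Here

$$\xi^2=1+\frac{\beta^2}{\alpha^2},\qquad \Xi^2=1+\frac{\beta^2}{2\alpha^2},\qquad \frac{\kappa_2^2}{\hat\chi^2}=\frac{\alpha^2+\beta^2}{1+\beta^2}.$$

With $\alpha=\beta^2$ and $\beta\to0$, Theorem 4.4 gives $\varepsilon_c/\varepsilon_*\to1/\sqrt2$. ∎

### 4.4 The Worst Right Side

The squared matrix condition number appears when convexity is required for all right sides at once.

**Theorem 4.6 (Worst Right Side)** *Suppose $A$ has full column rank, $m>n$, and $0<\varepsilon<\sigma_n$. Then $S_\varepsilon$ is convex for every $b\ne0$ if and only if*

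$$\varepsilon^2(\sigma_1^2-\varepsilon^2)\le\sigma_n^2(\sigma_n^2-\varepsilon^2). \tag{15}$$

*Consequently equation (4) holds.*

*Proof.* By Lemma 2.1 only right sides with $\rho>0$ matter. Let $\eta=h_1(1-w_n/w_1)$, which is the largest of the nonnegative numbers $h_i(1-w_n/w_i)$. Any witness satisfies

$$w_n\rho^2<\sum_ih_i\Big(1-\frac{w_n}{w_i}\Big)w_ie_i^2\le\eta\sum_iw_it_i\le\eta\,\varepsilon^2\rho^2 .$$

Conversely, suppose $w_n<\eta\varepsilon^2$. Since $m>n$, there is a $b$ with $\rho=1$ and $x_0=\varepsilon w_1^{-1/2}v_1$. For $d=-x_0$ and $\zeta=0$ one has $P=Q=0$ and $R=\eta\varepsilon^2-w_n>0$, so this is a witness.

Thus some $b$ gives a nonconvex set exactly when

$$\eta\varepsilon^2-w_n=h_1\Big(\varepsilon^2-\frac{w_n}{h_1-\varepsilon^2}\Big)>0,$$

which is the negation of (15). Finally, (15) rearranges to $\varepsilon\sqrt{h_1-h_n}\le h_n-\varepsilon^2$, that is,

$$\varepsilon\le\frac{2h_n}{\sqrt{h_1+3h_n}+\sqrt{h_1-h_n}} .$$

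Dividing by $\sigma_1$ gives (4). ∎

## 5 The Spectral Norm

Let $S_\varepsilon^{(2)}$ consist of all least squares solutions for matrices $A+\delta A$ with $\|\delta A\|_2\le\varepsilon$. This set omits the origin exactly when $\varepsilon<\|A^Tb\|/\|b\|$.

One case of the completion theorem of Parrott [14] and of Davis, Kahan, and Weinberger [2] is needed. If $x,y\ne0$ and $y^Tp=q^Tx$, then there is a matrix $\delta A$ with

$$\delta A\,x=p,\qquad\delta A^Ty=q,\qquad\|\delta A\|_2=\max\left\{\frac{\|p\|}{\|x\|},\frac{\|q\|}{\|y\|}\right\}. \tag{16}$$

**Theorem 5.1 (Spectral Nonconvexity)** *Suppose $A$ has full column rank, $n\ge2$ and $r_0\ne0$. Then $S_\varepsilon^{(2)}$ is nonconvex whenever $0<\varepsilon<\|A^Tb\|/\|b\|$.*

*Proof.* The set will be shown to lie outside the interior of a strictly convex body and to touch that body at two points. Scale $b$ so that $c=b/2$ is a unit vector, and put

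$$g(x)=\|Ax-c\|=\big(\|A(x-x_0/2)\|^2+\rho^2/4\big)^{1/2},\qquad\Phi(x)=g(x)+\varepsilon\|x\| .$$

The function $g$ is smooth and strictly convex, so $\Phi$ is strictly convex. Also put

$$u=\frac{Ax-c}{g(x)},\qquad y=c-u .$$

The vector $y$ never vanishes, because $r_0^Ty=\rho^2(1+1/g)/2>0$.

(Part 1.) If $x$ solves the problem with matrix $B=A+\delta A$, then $Bx$ is orthogonal to $b-Bx$, so $\|Bx-c\|=1$. Therefore $\Phi\ge1$ on $S^{(2)}_\varepsilon$.

(Part 2.) Suppose $x\ne0$ and $\Phi(x)=1$. Then

$$Ax+\varepsilon\|x\|u=c+u=b-y,$$

and this vector is orthogonal to $y=c-u$. Hence

$$y^TAx=-\varepsilon\|x\|\,y^Tu. \tag{17}$$

So (16) applies with $p=\varepsilon\|x\|u$ and $q=-A^Ty$. The resulting $B=A+\delta A$ has $b-Bx=y$ and $B^Ty=0$. Thus $x\in S^{(2)}_\varepsilon$ provided $\|A^Ty\|\le\varepsilon\|y\|$.

(Part 3.) This part finds such an $x$ with strict inequality. The strictly convex function $\Psi(x)=g(x)-c^TAx$ has gradient $-A^Ty$. At $x_0$ one has $g=1$ and $y=r_0$, so $x_0$ is the unique minimizer of $\Psi$. It is nonzero because $A^Tb\ne0$.

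Let $x(s)$ minimize $\Psi$ on the ball $\|x\|\le s$. By uniqueness, $x(s)$ is continuous for $0\le s\le\|x_0\|$. Inside this interval, $\|x(s)\|=s$ and $A^Ty$ is a positive multiple of $x(s)$. As $s\to0$, the vector $y$ tends to $b$, so $x(s)/s\to A^Tb/\|A^Tb\|$. Since $g(0)=1$ and $\nabla g(0)=-A^Tc$,

$$\frac{\Phi(x(s))-1}{s}\longrightarrow\varepsilon-\frac{\|A^Tb\|}{\|b\|}<0 .$$

But $\Phi(x_0)>1$. So $\Phi(x_*)=1$ at some $x_*=x(s)$ with $0<s<\|x_0\|$. At that point (17) gives

$$\|A^Ty\|=\frac{y^TAx_*}{\|x_*\|}=-\varepsilon\,y^Tu\le\varepsilon\|y\| .$$

Equality would make $y$, and hence $c$, parallel to $u$. Then $Ax_*=c+gu$ would be a nonzero multiple of $b$, contrary to $r_0\ne0$. The inequality is therefore strict.

(Part 4.) The level set $\{\Phi=1\}$ is the boundary of a compact convex set with nonempty interior. Since $n\ge2$, it has no isolated points. By Parts 2 and 3, all its points near $x_*$ lie in $S^{(2)}_\varepsilon$. The midpoint of two of them has $\Phi<1$, so by Part 1 it lies outside $S^{(2)}_\varepsilon$. ∎

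## 6 Applications

### 6.1 Averaging Computed Solutions

Theorem 4.2 has a direct interpretation. Suppose several vectors have Frobenius norm backward error at most $\varepsilon$, and the first order error bound $\varepsilon\chi$ is at most $\xi/\sqrt2$. Then every convex combination of them also has backward error at most $\varepsilon$. Beyond the radius the loss from averaging can be severe.

**Example 6.1 (An Unstable Average)** *Take $A$ from (14), and let*

$$b=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad\delta A_\pm=\pm\begin{bmatrix}0&-\gamma\\0&0\\0&\gamma\end{bmatrix},\qquad\omega=\frac{\gamma^2}{\alpha^2+\gamma^2},$$

*where $\gamma>0$. The perturbed solutions are $(1+\omega,\ \pm\omega/\gamma)^T$, and their mean is $\bar x=(1+\omega,\,0)^T$.*

Equation (8) gives

$$\mu(\bar x)^2=\frac{\omega^2}{1+t_1+(1+\omega)^2},\qquad0\le t_1\le\omega^2 .$$

For $\alpha=10^{-12}$ and $\gamma=10^{-16}$, the two solutions have backward errors below $1.5\times10^{-16}$. Their mean has backward error about $7\times10^{-9}$. Yet the perturbations are nearly four orders of magnitude too small to change the rank.

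The example also permits a comparison with Polyak's radius. The derivative of the solution with respect to $A$ has singular values $(\rho^2+h_i\|x_0\|^2)^{1/2}/h_i$, as follows from [10, eqn. 32], so here $\nu=\sqrt2$. Adding $p$ and $q$ to entries $(2,2)$ and $(3,2)$ of $A$ gives $x_2=q/((\alpha+p)^2+q^2)$. The mixed second derivative at $p=q=0$ shows that $\ell\ge2/\alpha^3$. Thus $\nu/(2\ell)\le\sqrt2\,\alpha^3/4$, whereas Theorem 4.2 gives $\varepsilon_c\ge\alpha^2/\sqrt{1+\alpha^2}$.

### 6.2 Perturbing the Right Side

Suppose perturbations are measured by $\|[\delta A,\ \delta b/\tau]\|_F$ with $\tau>0$. Then (5) holds with $\|x\|^2+\tau^2$ in place of $\|x\|^2$ [17], and (1) holds with $\|x_0\|^2+\tau^2$ in place of $\|x_0\|^2$ [8]. Make the latter replacement in $\xi$ and in (9) as well.

The effect on Section 3 is to subtract $\tau^2$ from each form of $Q$. The proofs of Lemmas 2.1, 3.1 and 4.1, Theorems 3.2, 3.3 and 4.2, and Corollary 3.4 carry over with these replacements. The triangle inequality in Theorem 4.2 is now applied to $(x_0,\tau)=(x,\tau)-(d,0)$. So the condition number theorem also holds for joint perturbations of $A$ and $b$.

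## 7 Conclusion

### 7.1 Summary

For full rank problems and Frobenius norm perturbations smaller than $\sigma_n$, the solution set is an ellipsoid when the problem is consistent (Lemma 2.1) and otherwise has an explicit convex hull (Theorem 3.2). The set is convex exactly up to one threshold (Corollary 3.4). That threshold is $\|A\|_2/\hat\chi$ within the best possible factor of $\sqrt2$ (Theorem 4.2 and Corollary 4.5). It has an asymptotic formula (Theorem 4.4) and an exact infimum over right sides (Theorem 4.6). For inconsistent problems with $n\ge2$ and $x_0\ne0$, the spectral norm has no positive threshold (Theorem 5.1).

### 7.2 Open Questions

1. Theorem 3.3 determines $\varepsilon_c$ through a nonconvex feasibility problem. Can the exact value be found from a scalar equation?
2. How does the radius behave for the Schatten norms between the Frobenius and spectral norms?
3. Is there an analogue of equation (3) for constrained least squares, or for several right sides?

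## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mu(x)$ | optimal Frobenius norm backward error, equation (5) |
| $S_\varepsilon$, $S^{(2)}_\varepsilon$ | solution sets for the Frobenius and spectral norms |
| $\chi$, $\hat\chi$, $\mathcal C$ | condition numbers: absolute, relative to $\xi$, relative to $\lVert x_0\rVert$ |
| $\xi$, $\Xi$ | solution scales, equation (2) and Theorem 4.4 |
| $\varepsilon_c$, $\varepsilon_*$ | radius of convexity, and its estimate $\xi/\chi$ |
| $\rho$, $h_i$, $w_i$ | $\lVert r_0\rVert$, $\sigma_i^2$, and $h_i(h_i-\varepsilon^2)$ |
| $d$, $\zeta$, $e$, $t_i$ | solution error and auxiliary variables, Section 3.2 |
| $P$, $Q$, $R$, $G$ | equations (6), (7), (10), and $P+w_nQ$ |
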